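\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\vs}{\vec\sigma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title[The limits of infinitesimal freeness]{The limits of infinitesimal freeness for Gaussian random matrices with permuted entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Popa, Szpojankowski and Tseng proved that an $N\times N$ GUE matrix $G$ and two independent uniformly random permutations of its entries are almost surely asymptotically infinitesimally free. We determine how far this extends. For words of fixed length, the almost sure error $o(1/N)$ improves to $O(N^{-2}\log N/\log\log N)$, which is sharp when the permutations for different $N$ are independent. The theorem holds simultaneously for $\exp(o(N\log N))$ permutations and as many contractions chosen in advance. Neither number can be increased, whichever permutations are used. Moreover, for every entry permutation $\sigma$, the supremum of $|\E\,\Tr(GUG^\sigma V)|$ over contractions $U,V$ is at least $1-o(1)$. The transpose gives the value $1$, whereas a uniformly random permutation almost surely gives a value of order $\sqrt{\log N/\log\log N}$.
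\end{abstract}

\maketitle

\section{Introduction}

The link between free probability and random matrices goes back to Voiculescu \cite{Voi}, who showed that independent GUE matrices are asymptotically free. They are also asymptotically free from bounded constant matrices, with an error $O(N^{-2})$ in the expected normalized traces. Free probability therefore predicts the term of order $1/N$ as well as the limit.

The rule governing that term is infinitesimal freeness, developed in \cite{BGN,BS,FN} and applied to finite rank perturbations in \cite{Shl}. It is more delicate than freeness. For instance, a GOE matrix is not asymptotically infinitesimally free from constant matrices \cite{Min}. A modified rule for orthogonally invariant matrices and for Wigner matrices was found in \cite{CM,GM}.

Freeness can also be produced from a single matrix by rearranging its entries. This was shown for the transpose in \cite{MP}, for a large class of entry permutations of a GUE matrix in \cite{Popa}, and for Haar unitaries in \cite{MPS}. Popa, Szpojankowski and Tseng \cite{PST} took up the infinitesimal question. They proved that for independent uniformly random permutations $\sigma,\tau$ of $[N]^2$, the matrices $G,G^\sigma,G^\tau$ are almost surely asymptotically infinitesimally free, whereas $G$ and $G^\top$ are not.

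Their theorem has an error $o(1/N)$, two permutations, and no constant matrices. We find its limits in each of these respects. Put
\[
L_N=\frac{\log N}{\log\log N}.
\]
For words of fixed length, we prove the following.
\begin{itemize}
\item For independent uniform permutations, and constant contractions chosen in advance, $N^2$ times the error has a Poisson tail. The error is thus almost surely $O(L_N/N^2)$. This is sharp if the permutations for different $N$ are independent.
\item The error remains $o(1/N)$ simultaneously for $M_N$ such permutations and $M_N$ such contractions, provided $\log M_N=o(N\log N)$. The condition is necessary for each of the two numbers separately, even if the permutations may be chosen at will.
\item No permutation works for all constant matrices. Infinitesimal freeness predicts that $\E\,\Tr(GUG^\sigma V)\to0$, but
\[
\lim_{N\to\infty}\ \min_{\sigma}\ \sup_{\|U\|,\|V\|\le1}\big|\E\,\Tr(GUG^\sigma V)\big|=1 .
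\]
\item This supremum equals $1$ for the transpose, and is almost surely of order $\sqrt{L_N}$ for a uniformly random permutation.
\end{itemize}
The last two statements reverse the comparison made in \cite{PST}. Measured by this supremum, the transpose is asymptotically the best entry permutation, and a generic one is worse by an unbounded factor.

The tail bound needs no case analysis of pairings. It combines Gaussian interpolation, as used for example in \cite{BBH}, with a switching argument in the spirit of Stein's method for concentration \cite{Cha,CGJ}. The sharp constant $1$ comes from the non-commutative Grothendieck inequality and from nearly perfect matchings in hypergraphs.

Section 2 fixes the notation and gives the interpolation formula. Sections 3 to 6 prove the four statements above, in that order.

\section{Preliminaries}

Throughout, $n=N^2$, $\top(i,j)=(j,i)$, and $E_a$ is the matrix unit at $a\in[N]^2$. We write $\tr=N^{-1}\Tr$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\cB_N$ for the set of $N\times N$ contractions.

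The symbol $\E$ integrates Gaussian variables only. The symbols $\bP$, $\bE$ and the words ``almost surely'' refer to the permutations. Nothing is assumed about their joint law for different $N$ unless we say so. The constants $C,c>0$ depend at most on the word length $m$.

\subsection{Distance from infinitesimal freeness}

The GUE matrix $G=(g_x)_{x\in[N]^2}$ is Hermitian, centered and Gaussian, with $\E g_xg_y=N^{-1}\mathbf 1_{y=\top x}$. For $\sigma\in\mathcal S([N]^2)$ let $G^\sigma(a)=g_{\sigma(a)}$, so that $(G^\sigma)^*=G^{\top\sigma\top}$.

A \emph{word} of length $m$ is an expression $w=Y_1D_1\cdots Y_mD_m$. The \emph{coefficients} $D_p$ belong to $\cB_N$, and each $Y_p$ is one of the \emph{letters} $X_0=X_0^*,X_1,X_1^*,\dots,X_M,X_M^*$. A pair $\{p,q\}$ is \emph{matched} if $Y_q=Y_p^*$ as letters. We evaluate a word in three ways.
\begin{itemize}
\item For $\vs=(\sigma_1,\dots,\sigma_M)$, let $\varphi_{\vs}(w)=\E\,\tr\,w$ with $X_0=G$ and $X_s=G^{\sigma_s}$.
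\item Let $\varphi_{\rm ind}(w)=\E\,\tr\,w$ with $X_0$ a GUE matrix and $X_1,\dots,X_M$ complex Ginibre matrices with entries of variance $1/N$, all independent.
\item Let $\varphi_{\rm free}(w)$ be the value when $X_0$ is standard semicircular and the other $X_s$ are standard circular, $*$-free from each other and from $(M_N(\mathbb C),\tr)$.
\end{itemize}

\begin{defn}
For $\cD\subseteq\cB_N$, let $\cE_m(\vs,\cD)$ be the supremum of $|\varphi_{\vs}(w)-\varphi_{\rm free}(w)|$ over words of length at most $m$ with coefficients in $\cD\cup\{I\}$.
\end{defn}

By the genus expansion \cite[Lecture 22]{NS}, $\varphi_{\rm ind}(w)$ is a sum over the pairings of $[m]$ into matched pairs. A pairing of genus $g$ contributes $N^{-2g}$ times a product of normalized traces of products of the $D_p$. The terms of genus zero add up to $\varphi_{\rm free}(w)$, so
\begin{equation}\label{genus}
|\varphi_{\rm ind}(w)-\varphi_{\rm free}(w)|\le CN^{-2}.
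\end{equation}

Suppose that the coefficients are $*$-monomials in a tuple of contractions which has an asymptotic infinitesimal distribution. Expanding their traces to order $1/N$ in $\varphi_{\rm free}(w)$ gives the moment formula for infinitesimal freeness \cite{FN}. Hence an error $o(1/N)$ for all such words means that $G,G^{\sigma_1},\dots,G^{\sigma_M}$ and the tuple are asymptotically infinitesimally free, the Gaussian matrices being semicircular or circular with zero infinitesimal distribution.

\subsection{Covariances of permuted Gaussian matrices}

For two entry permutations $Y,Y'$ of $G$, put
\[
\cH(Y,Y')=\{(i,j,k,l):\E Y_{ij}Y'_{kl}\ne0\}.
\]
This is the graph of a permutation $(i,j)\mapsto(k,l)$ of $[N]^2$, and
\begin{equation}\label{two}
\E\,\Tr(YUY'V)=\frac1N\sum_{(i,j,k,l)\in\cH(Y,Y')}U_{jk}V_{li}.
\end{equation}
Let $\Lambda(Y,Y')$ be the supremum of the modulus of \eqref{two} over $U,V\in\cB_N$. Note that $\Lambda(Y,Y')=\Lambda(Y',Y)=\Lambda(Y^*,Y'^*)$.

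We regard $\cH(Y,Y')$ as a hypergraph on four disjoint copies of $[N]$, in which every vertex has degree $N$. The \emph{codegree} of two vertices is the number of tuples containing both. A \emph{matching} is a set of pairwise disjoint tuples. Summing over a matching of size $\nu$ gives partial permutation matrices $U=\sum E_{jk}$ and $V=\sum E_{li}$, each with $\nu$ ones, such that
\begin{equation}\label{match}
\E\,\Tr(YUY'V)\ge\nu/N .
\end{equation}

Now fix a word $w$. In the model $\varphi_{\vs}$, write $Y_p=\sum_xg_xE_{\alpha_p(x)}$. Thus $\alpha_p$ is the identity, $\sigma_s^{-1}$ or $\top\sigma_s^{-1}\top$, according as $Y_p$ is $X_0$, $X_s$ or $X_s^*$. Then
\[
\E Y_p(a)Y_q(b)=\frac1NR^{\vs}_{pq}(a,b),\qquad
R^{\vs}_{pq}=\sum_{x\in[N]^2}\delta_{(\alpha_p(x),\,\alpha_q(\top x))}.
\]
For a matched pair, $R^{\vs}_{pq}(a,b)=\mathbf 1_{b=\top a}$. Order each unmatched pair as $(p,q)$, once and for all, in such a way that $Y_p\ne X_0$. Define
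\[
F(R)=N\sum_{\pi\in P_2(m)}\ \sum_{a_1,\dots,a_m}\Tr(E_{a_1}D_1\cdots E_{a_m}D_m)\prod_{\{p,q\}\in\pi}\frac{R_{pq}(a_p,a_q)}N ,
\]
where $P_2(m)$ is the set of pairings of $[m]$. For matched pairs we set $R_{pq}(a,b)=\mathbf 1_{b=\top a}$, and for unmatched pairs the $R_{pq}(a,b)$ are independent variables. So $F$ is a polynomial of degree at most $m/2$. By Wick's formula,
\[
f(\vs):=N^2\big(\varphi_{\vs}(w)-\varphi_{\rm ind}(w)\big)=F(R^{\vs})-F(0).
\]
For an unmatched pair $(p,q)$ and $t\in[0,1]$, put
\[
W_{\vs}(a,b)=\frac{\partial F}{\partial R_{pq}(a,b)}(tR^{\vs}),\qquad
u_x(\vs)=W_{\vs}\big(\alpha_p(x),\alpha_q(\top x)\big).
\]
We write $u_x^{pq,t}$ when the parameters matter. The chain rule gives
\begin{equation}\label{interp}
f(\vs)=\sum_{(p,q)\ \rm unmatched}\ \int_0^1\sum_xu^{pq,t}_x(\vs)\,dt .
\end{equation}

Let $Y_p^t=\sqrt t\,Y_p+\sqrt{1-t}\,Y_p^{\rm ind}$, where the $Y_p^{\rm ind}$ come from the model $\varphi_{\rm ind}$ and are independent of $G$.

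\begin{lemma}\label{deriv}
The following hold for every $\vs$ and every $t\in[0,1]$.
\begin{enumerate}
\item[(i)] A partial derivative of $F$ of order $r\ge1$ vanishes unless its $r$ pairs $(p,q)$ are disjoint. If they are, its value at $tR^{\vs}$ is $N^{1-r}\E\,\Tr(Y_1^tD_1\cdots Y_m^tD_m)$, with the $2r$ corresponding letters replaced by the corresponding matrix units. Its modulus is at most $CN^{1-r}$.
\item[(ii)] We have
\[
\Big|\sum_{a,b}W_{\vs}(a,b)\Big|\le Cn,\qquad
\max_b\sum_a|W_{\vs}(a,b)|^2\le C,\qquad
\sum_a|W_{\vs}(a,a)|\le CN .
\]
\item[(iii)] For a single permutation $\sigma$,
\[
\cE_m(\sigma,\cB_N)\le \frac CN\big(\Lambda(G,G^\sigma)+\Lambda(G^\sigma,G^\sigma)\big)+\frac C{N^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $Y_p^t$ are orthogonal in $L^2$, with variance $1/N$. So for unit vectors $\xi,\zeta$, the Gaussian variable $\langle Y_p^t\xi,\zeta\rangle$ has second absolute moment $1/N$. Using a $\frac14$-net of the sphere, we see that $\|Y_p^t\|>2s$ has probability at most $4\cdot9^{4N}e^{-Ns^2/4}$. Hence $\E\|Y_p^t\|^{2m}\le C$.

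The family $(Y^t_p)$ has the same matched covariances as $(Y_p)$, and its unmatched covariances are $tR^{\vs}_{pq}/N$. The formula in (i) therefore follows from Wick's formula. The trace in it is a product of $2r$ entries, one from each subword lying between cyclically consecutive matrix units. This gives the bound in (i).

In particular $W_{\vs}((i,j),(k,l))=\E[A_{jk}B_{li}]$, where $A,B$ are the two subwords between $p$ and $q$. Part (ii) follows from the inequalities
\begin{gather*}
\Big|\sum_{j,k}A_{jk}\Big|\le N\|A\|,\qquad
\sum_{i,j}|A_{jk}B_{li}|^2\le\|A\|^2\|B\|^2,\\
\sum_{i,j}|A_{ji}B_{ji}|\le N\|A\|\|B\|.
\end{gather*}
Finally, by \eqref{two},
\[
\Big|\sum_xu_x\Big|=\Big|\E\sum_{\cH(Y_p,Y_q)}A_{jk}B_{li}\Big|\le N\Lambda(Y_p,Y_q)\,\E\|A\|\|B\| .
\]
Together with \eqref{interp} and \eqref{genus}, this proves (iii).
\end{proof}

\subsection{Analytic and probabilistic tools}

We use the following two theorems.

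\begin{thm}[Haagerup \cite{Haa}]\label{haag}
Let $\beta$ be a bounded bilinear form on a pair of $C^*$-algebras. For finite families $(U_r)$ and $(V_r)$,
\begin{multline*}
\Big|\sum_r\beta(U_r,V_r)\Big|\le\|\beta\|
\Big(\big\|\textstyle\sum_r U_r^*U_r\big\|+\big\|\sum_r U_rU_r^*\big\|\Big)^{1/2}\\
\times\Big(\big\|\textstyle\sum_r V_r^*V_r\big\|+\big\|\sum_r V_rV_r^*\big\|\Big)^{1/2}.
\end{multline*}
\end{thm}

\begin{thm}[Frankl, R\"odl and Pippenger, in the form due to Kahn \cite{Kahn}]\label{nibble}
For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let a hypergraph with edges of size at most $4$ carry edge weights $\omega\ge0$. Suppose that the total weight through each vertex is at most $1$, and that through each pair of distinct vertices is at most $\eta$. Then there is a matching of size at least $(1-\varepsilon)\sum_e\omega(e)$.
\end{thm}

We also use two standard inequalities. A multivariate hypergeometric vector $(Z_k)$ is negatively associated \cite{JP}, so $\bP(Z_k<d\text{ for all }k\in S)\le\prod_{k\in S}\bP(Z_k<d)$. A function of $J$ independent variables, which changes by at most $d$ when one variable is changed, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Jd^2))$ \cite{McD}.

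\section{The optimal rate for generic permutations}

The aim of this section is the following estimate. Its constants do not depend on $N$, on $M$, or on the coefficients.

\begin{thm}\label{tail}
Let $\sigma_1,\dots,\sigma_M$ be independent and uniform in $\mathcal S([N]^2)$. For every non-random word $w$ of length $m$ and every $T\ge1$,
\[
\bP\big(N^2|\varphi_{\vs}(w)-\varphi_{\rm free}(w)|\ge T\big)\le Ce^{-cT\log T}.
\]
\end{thm}

The proof exchanges two entries of one matrix. Fix an unmatched pair $(p,q)$ and $t\in[0,1]$. For $x,y\in[N]^2$, define $\vs^{xy}$ by replacing $\sigma_s$ with $(x\ y)\circ\sigma_s$ if $Y_p=X_s$, and with $(\top x\ \top y)\circ\sigma_s$ if $Y_p=X_s^*$. For fixed $x,y$, the map $\vs\mapsto\vs^{xy}$ preserves the uniform measure.

Under this map $\alpha_r$ becomes $\alpha_r\circ\tau_r$. Here $\tau_r$ is $(x\ y)$ if $Y_r=Y_p$, is $(\top x\ \top y)$ if $Y_r=Y_p^*$, and is the identity otherwise. With $Z=\{x,y,\top x,\top y\}$, we obtain for every unmatched $(p',q')$
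\begin{equation}\label{change}
R^{\vs^{xy}}_{p'q'}-R^{\vs}_{p'q'}
=\sum_{z\in Z}\Big(\delta_{(\alpha_{p'}\tau_{p'}z,\ \alpha_{q'}\tau_{q'}\top z)}-\delta_{(\alpha_{p'}z,\ \alpha_{q'}\top z)}\Big).
\end{equation}
Here and below, the $\alpha_r$ are those of $\vs$. The difference \eqref{change} is supported on $\alpha_{p'}(Z)\times\alpha_{q'}(Z)$, so only boundedly many variables of $F$ change. The finite Taylor expansion at $tR^{\vs}$ and Lemma \ref{deriv}(i) give
\begin{equation}\label{stable}
|W_{\vs^{xy}}(a,b)-W_{\vs}(a,b)|\le C/N .
\end{equation}
The same bound holds for the first derivatives belonging to any other unmatched pair.

\begin{lemma}\label{incr}
Let $\Delta_{xy}=f(\vs^{xy})-f(\vs)$ and $H_x=\sum_{(p',q')}\big(|u_x^{p'q',1}|^2+|u_{\top x}^{p'q',1}|^2\big)$. Then $|\Delta_{xy}|\le C$ and
\[
|\Delta_{xy}|^2\le C\big(n^{-1}+H_x(\vs)+H_y(\vs)+H_x(\vs^{xy})+H_y(\vs^{xy})\big).
\]
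\end{lemma}

\begin{proof}
Expand $F$ at $R^{\vs}$. The terms of order at least two are $O(1/N)$. By \eqref{change} and \eqref{stable},
\[
\Delta_{xy}=\sum_{(p',q')}\sum_{z\in Z}\big(u_z^{p'q',1}(\vs^{xy})-u_z^{p'q',1}(\vs)\big)+O(1/N).
\]
Both claims follow, since first derivatives are bounded.
\end{proof}

\begin{lemma}\label{switch}
For every $\vs$,
\[
\Big|\sum_{x,y}u_x(\vs^{xy})\Big|\le Cn\qquad\text{and}\qquad\sum_{x,y}|u_x(\vs^{xy})|^2\le Cn .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{deriv}(ii), both bounds hold with $v_{xy}=W_{\vs}(\alpha_p(y),\alpha_q(\top x))$ in place of $u_x(\vs^{xy})$. All these numbers are bounded, so it suffices to prove
\begin{equation}\label{key}
\sum_{x,y}|u_x(\vs^{xy})-v_{xy}|\le Cn .
\end{equation}
By definition $u_x(\vs^{xy})=W_{\vs^{xy}}(\alpha_p(y),\alpha_q(\tau_q\top x))$. Since $(p,q)$ is unmatched, we have $\tau_q\top x=\top x$ unless $Y_q=Y_p$ and $\top x\in\{x,y\}$.

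Consider first these exceptional cases. The $n$ pairs with $y=\top x$ contribute $O(n)$. If $x=\top x$, then \eqref{stable} gives $u_x(\vs^{xy})=W_{\vs}(\alpha_p(y),\alpha_p(y))+O(1/N)$. By Lemma \ref{deriv}(ii) and the Cauchy--Schwarz inequality,
\[
\sum_y\big(|u_x(\vs^{xy})|+|v_{xy}|\big)\le CN .
\]
There are $N$ such $x$, so they too contribute $O(n)$.

In all other cases, $u_x(\vs^{xy})$ and $v_{xy}$ are values of the same derivative of $F$. Expand it at $tR^{\vs}$. The derivatives of $F$ of order at least three contribute $O(N^{-2})$ for each $(x,y)$, hence $O(n)$ in total. What remains is bounded by a bounded number of terms
\[
N^{-1}\,\E\big|\Tr(E_{a_1}A_1E_{a_2}A_2E_{a_3}A_3E_{a_4}A_4)\big| .
\]
There is one term for each unmatched pair $(p',q')$ disjoint from $(p,q)$ and each assignment of one of the symbols $x,\top x,y,\top y$ to $p'$ and to $q'$. The subwords $A_r$ do not depend on $x,y$.

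In each term, every $a_r$ is a bijective function of $x$ alone or of $y$ alone. Both kinds occur, namely at $q$ and at $p$. The trace is a product of one entry of each $A_r$. Going round the trace, we pass at least twice from one kind to the other. So at least two of the four entries have one index determined by $x$ and the other by $y$. Each of these indices takes every value in $[N]$ exactly $N$ times. The squared modulus of such an entry therefore has sum $N^2\|A_r\|_2^2\le N^3\|A_r\|^2$ over all $x,y$.

Apply the Cauchy--Schwarz inequality to these two entries, and bound the other two by the operator norms. The sum of the term over $x,y$ is at most $N^{-1}N^3\,\E\prod_r\|A_r\|\le Cn$. This proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Let $h=\operatorname{Re}f$ and $\psi(\lambda)=\bE e^{\lambda h}$ for $\lambda\ge0$. By invariance of the measure and the two lemmas, for every $(p,q)$ and $t$,
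\begin{equation}\label{sq}
\bE\Big[\sum_x|u_x|^2e^{\lambda h}\Big]
=\frac1n\sum_{x,y}\bE\big[|u_x(\vs^{xy})|^2e^{\lambda h(\vs^{xy})}\big]\le Ce^{C\lambda}\psi(\lambda).
\end{equation}
Invariance and $|\Delta_{xy}|\le C$ also give $\bE[H_x(\vs^{xy})e^{\lambda h(\vs)}]\le e^{C\lambda}\bE[H_xe^{\lambda h}]$, and likewise for $H_y$. Hence Lemma \ref{incr} and \eqref{sq} yield
\begin{equation}\label{var}
\frac1n\sum_{x,y}\bE\big[|\Delta_{xy}|^2e^{\lambda h}\big]\le Ce^{C\lambda}\psi(\lambda).
\end{equation}
Using invariance once more,
\begin{align*}
\bE\Big[\sum_xu_xe^{\lambda h}\Big]
={}&\frac1n\,\bE\Big[e^{\lambda h(\vs)}\sum_{x,y}u_x(\vs^{xy})\Big]\\
&+\frac1n\sum_{x,y}\bE\Big[e^{\lambda h(\vs)}u_x(\vs^{xy})\big(e^{\lambda\operatorname{Re}\Delta_{xy}}-1\big)\Big].
\end{align*}
The first term has modulus at most $C\psi(\lambda)$, by Lemma \ref{switch}. In the second,
\[
\big|u_x(\vs^{xy})\big(e^{\lambda\operatorname{Re}\Delta_{xy}}-1\big)\big|
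\le\lambda e^{C\lambda}\big(|u_x(\vs^{xy})|^2+|\Delta_{xy}|^2\big).
\]
By Lemma \ref{switch} and \eqref{var}, that term has modulus at most $Ce^{C\lambda}\psi(\lambda)$.

Now \eqref{interp} gives $\psi'(\lambda)\le Ce^{C\lambda}\psi(\lambda)$, and so $\log\psi(\lambda)\le e^{C\lambda}$. Markov's inequality with $\lambda=C^{-1}\log T$ gives
\[
\bP(h\ge T)\le\exp(T-C^{-1}T\log T).
\]
Apply this with $D_1$ multiplied by each fourth root of unity, and use \eqref{genus}.
\end{proof}

\begin{cor}\label{rate}
For each $N$, let $\vs_N$ consist of independent uniform permutations, and let $w_N$ be a non-random word of length $m$. Almost surely,
\[
\limsup_{N\to\infty}\frac{N^2}{L_N}\,|\varphi_{\vs_N}(w_N)-\varphi_{\rm free}(w_N)|\le C .
\]
If the $\vs_N$ are independent for different $N$ and $w_N=X_0X_1$, the upper limit equals $1$ almost surely.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{tail}, with $T$ a large multiple of $L_N$, and the Borel--Cantelli lemma.

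For the second, $\varphi_{\rm free}(X_0X_1)=0$, while $N^2\varphi_{\vs}(X_0X_1)$ is the number of fixed points of $\sigma_1$. For $k\le n-2$, the probability of at least $k$ fixed points lies between $1/(3\,k!)$ and $1/k!$. If $k\sim bL_N$, then $k!=N^{b+o(1)}$. The two Borel--Cantelli lemmas finish the proof.
\end{proof}

\begin{remark}
No choice of permutations gives an error $o(N^{-2})$, even for words without $X_0$. In $\varphi_\sigma(X_1X_1^*X_1X_1^*)$ all Wick terms are non-negative, and the two non-crossing pairings give the free value $2$. Each of the $N$ real entries of $G^\sigma$ adds $N^{-3}$ through the crossing pairing.
\end{remark}

\section{The number of permutations and of constant matrices}

We now let the number of matrices grow with $N$. Infinitesimal freeness is the case $\gamma=1$ of the next theorem.

\begin{thm}\label{size}
Let $1\le\gamma<2$ and let $M_N\ge2$ be integers. The following are equivalent.
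\begin{enumerate}
\item[(i)] $\log M_N=o(N^{2-\gamma}\log N)$.
\item[(ii)] For every sequence of non-random sets $\cD_N\subseteq\cB_N$ with $|\cD_N|\le M_N$, families $\vs_N$ of $M_N$ independent uniform permutations almost surely satisfy $\cE_m(\vs_N,\cD_N)=o(N^{-\gamma})$ for every $m$.
\item[(iii)] There exist families $\vs_N$ of $M_N$ permutations with $\cE_2(\vs_N,\{I\})=o(N^{-\gamma})$.
\item[(iv)] For every sequence of sets $\cD_N\subseteq\cB_N$ with $|\cD_N|\le M_N$, there exist single permutations $\sigma_N$ with $\cE_2(\sigma_N,\cD_N)=o(N^{-\gamma})$.
\end{enumerate}
\end{thm}

The necessity of (i) rests on two elementary obstructions. The first is the Singleton bound of coding theory.

\begin{lemma}\label{obst}
Let $\nu$ be a positive integer.
\begin{enumerate}
\item[(a)] If $\nu\le N^2$ and $M>N^{2\nu}$, then every family $\vs$ of $M$ permutations has $\cE_2(\vs,\{I\})\ge\nu/N^2$.
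\item[(b)] If $\nu\le N/4$, there is $\cD\subseteq\cB_N$ with $|\cD|\le N^{2\nu}$ such that every permutation $\sigma$ has $\cE_2(\sigma,\cD)\ge\nu/N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\nu$ points of $[N]^2$. There are $r\ne s$ such that $\sigma_r$ and $\sigma_s$ agree on all of them. Then $\varphi_{\rm free}(X_rX_s^*)=0$, while
\[
\varphi_{\vs}(X_rX_s^*)=N^{-2}\,|\{a:\sigma_r(a)=\sigma_s(a)\}|\ge\nu/N^2 .
\]

(b) Let $\cD$ consist of the partial permutation matrices with $\nu$ ones. Each of the $N^2$ tuples of $\cH(G,G^\sigma)$ meets at most $4N$ tuples, itself included. So a maximal matching has size at least $N/4$. Apply \eqref{match} to $\nu$ of its tuples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Assume (i) and fix $\varepsilon>0$ and $m$. There are at most $M_N^{C}$ words to consider. By Theorem \ref{tail} with $T=\varepsilon N^{2-\gamma}$, for large $N$,
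\[
\bP\big(\cE_m(\vs_N,\cD_N)\ge\varepsilon N^{-\gamma}\big)\le CM_N^C\exp\big(-c\,\varepsilon(2-\gamma)N^{2-\gamma}\log N\big).
\]
This is summable, so (ii) holds. Clearly (ii) implies (iii) and (iv).

If (i) fails, there is $\delta\in(0,\frac12]$ such that $\log M_N>\delta N^{2-\gamma}\log N$ for infinitely many $N$. For these $N$, put $\nu=\lfloor\delta N^{2-\gamma}/2\rfloor$. Then $\nu\le N/4$, $N^{2\nu}<M_N$ and $\nu/N^2\sim\frac\delta2N^{-\gamma}$. By Lemma \ref{obst}, both (iii) and (iv) fail.
\end{proof}

\section{The transpose is asymptotically optimal against constant matrices}

We now allow all contractions as coefficients. By Lemma \ref{deriv}(iii), the error is then controlled by words of length two.

\begin{thm}\label{opt}
\begin{enumerate}
\item[(i)] For every $N$ and every $\sigma\in\mathcal S([N]^2)$, we have $\Lambda(G,G^\sigma)\ge\frac12$. Moreover $\Lambda(G,G^\top)=1$, and
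\[
\lim_{N\to\infty}\ \min_{\sigma\in\mathcal S([N]^2)}\Lambda(G,G^\sigma)=1 .
\]
\item[(ii)] The permutation $\sigma(i,j)=(j,i+j)$, with addition modulo $N$, satisfies $\cE_2(\sigma,\cB_N)\le1/N$ and $\cE_m(\sigma,\cB_N)\le C/N$. Consequently
\[
\min_\sigma\cE_2(\sigma,\cB_N)=(1-o(1))/N .
\]
\end{enumerate}
\end{thm}

By \eqref{match}, a nearly perfect matching in $\cH=\cH(G,G^\sigma)$ would give the constant $1$. Large codegrees prevent a direct use of Theorem \ref{nibble}. The pairs $(i,j)$ and $(k,l)$ have codegree one. The next lemma shows that large codegrees of many pairs $(j,k)$ or $(l,i)$ force $\Lambda$ to be large. Theorem \ref{haag} was used in a similar way in \cite{CLP}, for the discrimination of quantum states.

\begin{lemma}\label{groth}
Let $\cK\subseteq\cH$, and let $P$ be the set of pairs $(j,k)$ occurring in $\cK$. Suppose that each $j$ and each $k$ lies in at most $a$ pairs of $P$, and that each $i$ and each $l$ lies in at most $b$ tuples of $\cK$. Then
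\[
|\cK|\le2N\sqrt{ab}\;\Lambda(G,G^\sigma).
\]
The same holds with the roles of $(j,k)$ and $(l,i)$ exchanged.
\end{lemma}

\begin{proof}
For $r=(j,k)\in P$, put $U_r=E_{jk}$ and $V_r=\sum_{i,l:\,(i,j,k,l)\in\cK}E_{li}$. Given $(j,k)$, each of $i$ and $l$ determines the tuple, so $V_r$ is a partial permutation matrix. The four sums in Theorem \ref{haag} are therefore diagonal. Those involving $U_r$ have norm at most $a$, and those involving $V_r$ have norm at most $b$. For the form $\beta$ in \eqref{two}, we have $\sum_r\beta(U_r,V_r)=|\cK|/N$. The other case is symmetric.
\end{proof}

The codegrees of $(i,k)$ and $(j,l)$ can be as large as $N$, as they are for the transpose. They turn out to be harmless, because these pairs form a bipartite graph. Kahn and Kayll \cite{KK} studied large codegrees of this kind in much greater generality. We give a direct proof of what we need, using a halving procedure known from distributed algorithms (see \cite{Fis}).

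\begin{lemma}\label{round}
Given $q\in\mathbb N$ and $\varepsilon>0$, there is $r$ with the following property. Every bipartite multigraph of maximum degree at most $2^q$ has a random matching $\mu$ such that, for every edge $e$,
\[
(1-\varepsilon)2^{-q}\le\Pr(e\in\mu)\le2^{-q}.
\]
Moreover, $\mu$ is a function of independent labels on the edges, and the event $e\in\mu$ depends only on the labels within distance $r$ of $e$.
\end{lemma}

\begin{proof}
Fix an order on the edges. At each vertex, group the incident edges in consecutive pairs, with at most one left over. This splits the edges into open trails and closed trails of even length. Delete each edge independently with probability $\eta$. Then delete every remaining piece with more than $2\ell$ edges. In each piece that is left, keep one of the two alternating classes, according to a fair coin attached to its first edge.

At most one edge of each group is kept, so the maximum degree is now at most $2^{q-1}$. An edge is kept with probability between $\frac12(1-\eta-2(1-\eta)^\ell)$ and $\frac12$, and the decision is local. Repeat $q$ times with fresh randomness, taking first $\eta$ small and then $\ell$ large.
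\end{proof}

\begin{lemma}\label{near}
Let $\varepsilon\in(0,\frac14)$ and let $N$ be large in terms of $\varepsilon$. Suppose that $\cK\subseteq[N]^4$ has all degrees at most $N$, and that pairs of the types $(i,j),(j,k),(k,l),(l,i)$ have codegree at most $\sqrt N$. Then $\cK$ has a matching of size at least $|\cK|/N-7\varepsilon N$.
\end{lemma}

\begin{proof}
Call $\{i,k\}$ and $\{j,l\}$ the \emph{halves} of a tuple. Let $d(h)$ be the codegree of a half $h$ in the original $\cK$.

\emph{Step 1: two scales.} We use numbers $0<\delta'<\delta\le1$, with $\delta'$ sufficiently small in terms of $\varepsilon$ and $\delta$. Iterating this dependence from $\delta=1$ gives $\lceil2/\varepsilon\rceil$ disjoint intervals $(\delta',\delta)$, which depend only on $\varepsilon$. For one of them, at most $\varepsilon N^2$ tuples have a half with $d(h)/N\in(\delta',\delta)$. Discard those tuples. Call a half \emph{heavy} if $d(h)\ge\delta N$ and \emph{light} if $d(h)\le\delta'N$. We may assume that $\sqrt N\le\delta'N$.

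\emph{Step 2: the heavy halves.} Choose $q$ with $2^q\ge1/(\varepsilon\delta)$. Form the bipartite multigraph in which each heavy half $h$ has multiplicity $\lfloor(1-\varepsilon)2^qd(h)/N\rfloor\ge1$. Its degrees are at most $2^q$. Lemma \ref{round} gives a random matching $\mu$ of heavy halves with
\[
(1-3\varepsilon)\,d(h)/N\le\Pr(h\in\mu)\le(1-\varepsilon)\,d(h)/N .
\]

A \emph{site} is a heavy half or a vertex. There are at most $6N/\delta$ sites. A heavy half is \emph{open} if it belongs to $\mu$, and a vertex is open if $\mu$ does not cover it. Distinct open sites are disjoint. For a remaining tuple $e$, let $\hat e$ be the set of sites consisting of its heavy halves and of the vertices of its light halves.

Let $p(z)$ be the probability that the site $z$ is open. For a vertex $z$, we have $p(z)\ge1-(1-\varepsilon)N^{-1}\sum_{h\ni z\text{ heavy}}d(h)$. Hence, for sites of both kinds,
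\begin{equation}\label{site}
p(z)\ge p_0:=\varepsilon\delta,\qquad(1-3\varepsilon)\,|\{e:z\in\hat e\}|\le Np(z).
\end{equation}
Two distinct sites of $\hat e$ either form a light half or lie in different halves. So any two distinct sites lie together in at most $\delta'N$ of the sets $\hat e$.

Call two sites \emph{close} if they are equal, or if the sets of labels which determine their states intersect. Each site is close to at most $B=B(\varepsilon,\delta)$ sites. Discard the tuples $e$ for which $\hat e$ contains two distinct close sites. There are at most $6B\delta'N^2/\delta\le\varepsilon N^2$ of them.

\emph{Step 3: a fractional matching.} For each remaining tuple, put
\[
\omega(e)=\frac{1-3\varepsilon}N\prod_{z\in\hat e}\frac{\mathbf 1_{z\text{ open}}}{p(z)} .
\]
The factors are independent, so $\omega(e)$ has mean $(1-3\varepsilon)/N$. The total weight through a site $z$ is $\Omega_z=\mathbf 1_{z\text{ open}}\,S_z/p(z)$, where $S_z$ is the same sum with the factor of $z$ omitted.

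The variable $S_z$ is independent of the state of $z$, and has mean at most $p(z)$ by \eqref{site}. It is a sum of at most $N$ terms, each bounded by $p_0^{-3}/N$. Each term is independent of all but at most $3B\delta'N$ of the terms. So $S_z$ has variance at most $3B\delta'p_0^{-6}$. The mean of $(\Omega_z-1)_+$ equals that of $(S_z-p(z))_+$, which is at most $(3B\delta')^{1/2}p_0^{-3}$. For small $\delta'$, the mean of $\sum_z(\Omega_z-1)_+$ is thus at most $\varepsilon N$.

It follows that for some outcome of $\mu$,
\[
\sum_e\omega(e)-\sum_z(\Omega_z-1)_+\ge|\cK|/N-6\varepsilon N .
\]
Decrease the weights at the overloaded sites, one site at a time. We obtain weights on the sets $\hat e$ with total at least $|\cK|/N-6\varepsilon N$. The weight through each site is at most $1$, and that through each pair of sites is at most $\delta'p_0^{-4}$.

For small $\delta'$, Theorem \ref{nibble} applies to the sets $\hat e$ of positive weight. It gives at least $|\cK|/N-7\varepsilon N$ disjoint ones. All their sites are open, so the corresponding tuples are disjoint.
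\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
(i) Lemma \ref{groth} with $\cK=\cH$ and $a=b=N$ gives the bound $\frac12$. For the transpose, \eqref{two} equals $\tr(UV^\top)$, so $\Lambda(G,G^\top)=1$.

Suppose now that $\Lambda(G,G^\sigma)\le1$. Each vertex lies in at most $\sqrt N$ pairs $(j,k)$ of codegree greater than $\sqrt N$. By Lemma \ref{groth} with $a=\sqrt N$ and $b=N$, at most $2N^{7/4}$ tuples contain such a pair. The same holds for the pairs $(l,i)$. The other tuples satisfy the hypotheses of Lemma \ref{near}. By \eqref{match},
\[
\Lambda(G,G^\sigma)\ge1-4N^{-1/4}-7\varepsilon
\]
for $N$ large in terms of $\varepsilon$ alone.

(ii) The set $\cH(G,G^\sigma)$ consists of the tuples $(i,j,i-j,j)$, and $\cH(G^\sigma,G^\sigma)$ consists of the tuples $(i,j,-i,i+j)$. In both, each pair $(j,k)$ and each pair $(l,i)$ occurs exactly once. So \eqref{two} is at most $N^{-1}\|U\|_2\|V\|_2\le1$ in modulus. Words of length one and matched words of length two have no error, hence $\cE_2(\sigma,\cB_N)\le1/N$. Lemma \ref{deriv}(iii) bounds $\cE_m$. The last claim follows from (i), since $\cE_2(\sigma,\cB_N)\ge\Lambda(G,G^\sigma)/N$ for every $\sigma$.
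\end{proof}

\begin{remark}
Infinitesimal freeness already fails for constant matrices which have an asymptotic infinitesimal distribution. Let $(\sigma_N)_N$ be any sequence, and let $240$ divide $N$. One of the $15$ patterns of equalities among $i,j,k,l$ occurs in at least $N^2/15$ tuples of $\cH$. Each element of $[N]$ appears in at most $4N$ tuples. So we can greedily choose $N/240$ tuples of this pattern whose sets of coordinates are pairwise disjoint in $[N]$.

The resulting pair $(U,V)$ is a direct sum of a zero block and $N/240$ copies of a pair determined by the pattern. Along a subsequence on which the pattern is constant, its $*$-distribution does not depend on $N$. Yet $\E\,\Tr(GUG^{\sigma_N}V)\ge1/240$. Thus $G$ is not asymptotically infinitesimally free from $\{G^{\sigma_N},U,V\}$.
\end{remark}

\section{A generic permutation is not optimal against constant matrices}

In this last section the coefficients may depend on the random permutation. This should be compared with Corollary \ref{rate}, where they may not.

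\begin{thm}\label{generic}
Let $\sigma_N$ be uniform in $\mathcal S([N]^2)$ and let $m\ge2$. Almost surely, for all large $N$,
\[
c\sqrt{L_N}\le\Lambda(G,G^{\sigma_N})\le N\,\cE_m(\sigma_N,\cB_N)\le C\sqrt{L_N}.
\]
\end{thm}

The scale $\sqrt{L_N}$ is that of the largest eigenvalue of a sparse random graph \cite{KS}, and the upper bound is a spectral estimate of the same kind. The lower bound needs more. A contraction cannot concentrate on a few entries, so we must find order $N$ pairs of large codegree which can be used together.

\begin{lemma}\label{upper}
Let $\cK\subseteq[N]^4$ be a random set with $|\cK|\le n$ and $\bP(S\subseteq\cK)\le(9/n)^{|S|}$ for every $S\subseteq[N]^4$. With probability at least $1-N^{-2+o(1)}$,
\[
\Big|\sum_{\cK}U_{jk}V_{li}\Big|\le CN\sqrt{L_N}\qquad\text{for all }U,V\in\cB_N .
\]
\end{lemma}

\begin{proof}
Regard each tuple as an edge from $(j,k)$ to $(l,i)$ in a bipartite graph on $2n$ vertices. Since $\|U\|_2\|V\|_2\le N$, it suffices to bound the norm of its biadjacency matrix by $C\sqrt{L_N}$.

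A given vertex has degree at least $d$ with probability at most $\binom nd(9/n)^d\le9^d/d!$. So all degrees are at most $4L_N$, except with probability $N^{-2+o(1)}$.

A set of $v\ge1$ vertices can span $25v$ edges only if $v\le n/25$. The probability that some set does is at most
\[
\sum_{1\le v\le n/25}\binom{2n}v\binom{v^2}{25v}\Big(\frac9n\Big)^{25v}
\le\sum_{1\le v\le n/25}\Big(2e\Big(\frac vn\Big)^{24}\Big)^v=O(1/n).
\]
Outside this event, every subgraph has a vertex of degree less than $50$. Removing such vertices one by one, we assign each edge to one of its endpoints so that no vertex receives more than $50$ edges. The biadjacency matrix is then a sum of two $0$--$1$ matrices. One has row sums at most $50$ and column sums at most $4L_N$, and the other has the reverse. Each has norm at most $\sqrt{200L_N}$.
\end{proof}

\begin{lemma}\label{stars}
Let $\sigma$ be uniform, $J=\lfloor N/4\rfloor$ and $d=\lfloor L_N/2\rfloor$. With probability at least $1-\exp(-N^{1/2-o(1)})$, there are distinct $k_1,\dots,k_J$ such that each pair $(j,k_j)$, $j\le J$, has codegree at least $d$ in $\cH(G,G^\sigma)$.
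\end{lemma}

\begin{proof}
The set $\cH(G,G^\sigma)$ is the graph of the uniform permutation $\rho=\sigma^{-1}\top$. For $j=1,\dots,J$ in turn, reveal the $N$ values $\rho(i,j)$, $i\in[N]$. Before step $j$, fewer than $N^2/4$ values have been used. So at least $N/4$ rows $\{k\}\times[N]$ have $k\notin\{k_1,\dots,k_{j-1}\}$ and contain at least $N/2$ unused values.

Step $j$ draws $N$ values without replacement from $n'\in[3n/4,n]$ values. For large $N$, a row with $K\in[N/2,N]$ unused values is hit exactly $d$ times with probability
\begin{align*}
\binom Nd\prod_{r=0}^{d-1}\frac{K-r}{n'-r}\prod_{r=0}^{N-d-1}\frac{n'-K-r}{n'-d-r}
&\ge\Big(\frac Nd\Big)^d\Big(\frac1{4N}\Big)^d\Big(1-\frac2N\Big)^N\\
&=N^{-1/2-o(1)}.
\end{align*}
By negative association, the probability that none of the available rows is hit at least $d$ times is at most $\exp(-N^{1/2-o(1)})$. Sum this over $j$.
\end{proof}

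\begin{proof}[Proof of Theorem \ref{generic}]
The middle inequality holds by definition. We show that each of the other two fails with summable probability.

\emph{Upper bound.} A uniform permutation takes $s$ prescribed values with probability at most $(n-s)!/n!\le(e/n)^s$. So Lemma \ref{upper} applies to $\cH(G,G^\sigma)$.

The set $\cH(G^\sigma,G^\sigma)$ is the graph of the involution $\sigma^{-1}\top\sigma$. Order $[N]^2$, and split the tuples $(a,b)$ into those with $a=b$, $a<b$ and $a>b$. The first class contributes at most $\sum_{i,j}|U_{ji}V_{ji}|\le N$ to the sum in \eqref{two}. The second class can contain $s$ prescribed tuples only if their $2s$ points of $[N]^2$ are distinct. It then does so with probability at most
\[
\prod_{r=0}^{s-1}\frac1{n-2r-1}\le\Big(\frac e{\lfloor n/2\rfloor}\Big)^s\le\Big(\frac9n\Big)^s .
\]
The third class is symmetric, so Lemma \ref{upper} applies to both. Lemma \ref{deriv}(iii) now gives the upper bound.

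\emph{Lower bound.} Work on the event of Lemma \ref{stars}, and select $d$ tuples through each pair $(j,k_j)$. Take independent uniform permutations $\pi_j$ and $\pi'_k$ of $[N]$, for $j,k\in[N]$. Replace each tuple $(i,j,k,l)$ of $\cH$ by $(\pi_j(i),j,k,\pi'_k(l))$. This does not change the law of $\cH$, so it suffices to bound $\Lambda$ for the new hypergraph.

Condition on the old hypergraph. The $i$-coordinates of the selected tuples now form $J$ independent uniform $d$-subsets of $[N]$. Let $r_i$ be the number of these subsets that contain $i$. It is binomial with mean $\bar r=Jd/N\le d/4$. Since $(r-d)_+\le r^2/(4d)$, for $d\ge4$ we have
\[
\bE\sum_i(r_i-d)_+\le\frac{N\bar r(1+\bar r)}{4d}\le\frac{Jd}8 .
\]
Changing one subset changes the sum by at most $d$. So the sum exceeds $Jd/4$ with probability at most $e^{-J/32}$. The same holds for the $l$-coordinates, because the $k_j$ are distinct.

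Outside these events, we can delete at most $Jd/2$ selected tuples so that each $i$ and each $l$ lies in at most $d$ of the rest. Lemma \ref{groth} with $a=1$ and $b=d$ gives
\[
\Lambda\ge\frac{Jd/2}{2N\sqrt d}\ge c\sqrt{L_N}.
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
The estimates of $\Lambda(G,G^\sigma)$ in Theorems \ref{opt} and \ref{generic} use only second moments. They hold for $\sup_{U,V\in\cB_N}|\E\,\Tr(A^*UA^\sigma V)|$ whenever the entries of the random matrix $A$ are orthogonal in $L^2$ with second absolute moment $1/N$. A Haar unitary is an example.
\end{remark}

\end{document}
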